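# How Much Can Marginal Utility Lose? Sharp Guarantees for Discriminator Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

An information extraction system with a limited query budget must decide which discriminators to run on which extractions. The Marginal Utility (*MU*) heuristic makes this choice greedily. It is known to be optimal in two special cases, and we determine how much it can lose in general. We assume unit costs, independent extractions, and conditionally independent binary discriminators with known error rates, and we measure a policy by its improvement in expected reward.

Suppose that all priors lie in $[b,1-b]$. We find the exact worst-case ratio of *MU* to the best fixed schedule for every $b$. It is about 0.654 at $b=1/2$. We then show that *MU* obtains at least $2b/e$ of the improvement of the optimal adaptive policy, and at least half when all priors are $1/2$. The constant $2/e$ is sharp as $b\to0$, even when the discriminators are ranked identically at all beliefs. If error rates may vary across extractions, no myopic scoring rule has a better constant.

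## 1. Introduction

Web information extraction systems such as KnowItAll assess a candidate fact by querying a search engine with *discriminator* phrases. Downey, Etzioni, Soderland, and Weld (2004) formalized the allocation of these queries as the *discriminator ordering problem*. Their *MU* heuristic always issues the query with the largest immediate expected reward per unit cost. With unit costs, they proved it optimal for a single discriminator and, under a dominance assumption, for a single extraction. In their experiments it also beat a baseline that fixed all queries in advance.

A real system has many extractions and many discriminators, and Downey et al. note that *MU* can then be suboptimal. This raises two questions. How far can *MU* fall behind the kind of fixed schedule it replaced? And do the two optimality theorems combine, at least approximately?

In this paper we show that both answers are governed by the prior. Our main contributions, all for unit costs, are:

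1. We prove that *MU* is never worse than any fixed schedule whose outcomes are combined linearly. This holds for all priors and budgets.
2. For priors in $[b,1-b]$, we show that the worst-case ratio of *MU* to the best fixed schedule with full Bayesian updating is exactly
$$\rho(b)=\min_{t>0}\ \frac{bt+t/(e^t-1)}{1+bt}.$$
3. For the same priors, we show that the ratio of *MU* to the optimal policy is at least $2b/e$. The worst case is $(2/e+o(1))\,b$ as $b\to0$, with or without the dominance assumption.

| $b$ | Worst-case ratio to fixed schedules | Guaranteed ratio to the optimal policy |
|---|---|---|
| 0.5 | 0.654 | 0.5 |
| 0.1 | 0.338 | 0.073 |
| 0.01 | 0.070 | 0.0073 |
| $b\to0$ | $\sim b\ln(1/b)$ | $2b/e$, asymptotically exact |

**Table 1:** The share of the achievable improvement that *MU* obtains. The guarantees do not depend on the budget, the number of extractions, or the number and quality of the discriminators.

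Section 2 sets up the problem. We compare *MU* with fixed schedules in Section 3 and with optimal policies in Section 4. Section 5 covers related work, and Section 6 lists open questions.

## 2. The Discriminator Ordering Problem

There are $M$ extractions, with independent truth values $\theta_k\in\{0,1\}$ and priors $b_k\in(0,1)$. An *action* $a$ applies one discriminator to one extraction and can be executed at most once. It returns $Y_a=1$ (true) with probability $p_a$ if the extraction is true, and with probability $q_a$ if it is false. Outcomes are independent given the truth values.

The rates may depend on the extraction, as they do when Downey et al. adjust recall for rare extractions. We call an instance *uniform* if all priors are equal and the rates depend only on the discriminator. Actions with $p_a=q_a$ carry no information and are discarded.

The system maintains posterior beliefs $x_k$, and its final reward is
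$$R=\sum_{\theta_k=1}x_k-\beta\sum_{\theta_k=0}x_k,\qquad \beta\ge0 .$$
Downey et al. use two assumptions.

**A1:** Every action costs 1.

**A2:** If one discriminator has higher marginal utility than another on some extraction at one belief in $(0,1)$, then it does so at all beliefs in $(0,1)$.

We assume **A1** throughout, with an integer budget $C$. None of our guarantees uses **A2**, and they hold however *MU* breaks ties.

### Gain and Marginal Utility

Let $g(x)=x(1-x)$. An extraction with belief $x$ has conditional expected reward $x-(1+\beta)g(x)$, and beliefs are martingales. So, up to the factor $1+\beta$, a policy improves the expected reward by the following amount.

**Definition:** The *gain* of a policy is $G=\sum_kG_k$, where
$$G_k=g(b_k)-E[g(x_k)]=E[(x_k-b_k)^2]$$
and $x_k$ is the final belief. We call $E[g(x_k)]$ the *error* on extraction $k$. It is the mean squared error of $x_k$ as an estimate of $\theta_k$.

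We write MU for the gain of the heuristic and OPT for the largest gain of any policy. We write FIX for the largest gain of a *fixed schedule*, meaning a set of at most $C$ actions chosen in advance. Gains are unchanged if we exchange "true" and "false" for an extraction.

For each action, put
$$\alpha_a=\frac{p_a(1-p_a)}{(p_a-q_a)^2},\qquad \gamma_a=\frac{q_a(1-q_a)}{(p_a-q_a)^2},\qquad v_a(x)=x\alpha_a+(1-x)\gamma_a .$$
At belief $x\in(0,1)$ we have $\mathrm{Var}(Y_a)=(p_a-q_a)^2(g(x)+v_a(x))$ and $\mathrm{Cov}(\theta,Y_a)=(p_a-q_a)g(x)$. The new belief is affine in the bit $Y_a$, so the immediate gain of $a$ is
$$\mu_a(x)=\frac{g(x)^2}{g(x)+v_a(x)}. \tag{1}$$
Also $\mu_a(0)=\mu_a(1)=0$. The *MU* heuristic executes an unused action that maximizes $\mu_a$ at the current beliefs.

We use the *parallel sum* $r\parallel s=rs/(r+s)$ of nonnegative numbers, with $0\parallel0=0$. It is associative, nondecreasing, homogeneous of degree one, and jointly concave. By Equation 1, the expected value of $g$ after action $a$ is
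$$g(x)-\mu_a(x)=g(x)\parallel v_a(x). \tag{2}$$

## 3. Fixed Schedules As Baselines

### Linear Scoring

The variable $(Y_a-q_a)/(p_a-q_a)$ equals $\theta_k$ plus a mean-zero noise of variance $v_a(b_k)$. These noises are uncorrelated with $\theta_k$ and with each other. Thus, if a schedule $S$ applies $a_1,\dots,a_m$ to extraction $k$, the best affine estimate of $\theta_k$ has mean squared error
$$\ell_k(S)=g(b_k)\parallel v_{a_1}(b_k)\parallel\cdots\parallel v_{a_m}(b_k). \tag{3}$$
Define
$$\mathrm{LIN}=\max_{|S|\le C}\ \sum_k\bigl(g(b_k)-\ell_k(S)\bigr).$$
All of our guarantees rest on the following comparison.

**Theorem 1:** On every instance, $\mathrm{MU}\ge\mathrm{LIN}$.

**Proof:** Take any state, with beliefs $x_k$, and any set $S$ of unused actions. Let $\ell(S)$ be the sum of the expressions in Equation 3, evaluated at these beliefs. We show by induction on $|S|$ that $|S|$ steps of *MU* leave expected total error at most $\ell(S)$. This suffices, because further steps cannot increase the expected error. The case $S=\emptyset$ is immediate.

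Suppose *MU* chooses action $a$, on extraction $k$. If $a\notin S$, we can exchange a member of $S$ for $a$ without increasing $\ell(S)$:

- Suppose $S$ contains an action $a'$ on $k$. Then $\mu_a(x_k)\ge\mu_{a'}(x_k)$, so $g\parallel v_a\le g\parallel v_{a'}$ at $x_k$. Exchange $a'$ for $a$.
- Otherwise take any $a'\in S$, on extraction $l\neq k$, and let $h=\ell_l(S-a')\le g(x_l)$. Removing $a'$ increases $\ell$ by $h-(h\parallel v_{a'}(x_l))$. This is nondecreasing in $h$, so it is at most $\mu_{a'}(x_l)$. Adding $a$ decreases $\ell$ by $\mu_a(x_k)\ge\mu_{a'}(x_l)$.

So we may assume $a\in S$. Let $a_2,\dots,a_m$ be the other actions of $S$ on $k$, and let $x'$ be the belief after $a$. By induction, the final error is at most the expected value of $\ell(S-a)$ in the new state. Only the term for $k$ is random. Each $v_{a_i}$ is affine and $E[x']=x_k$, so Jensen's inequality gives
$$E\bigl[g(x')\parallel v_{a_2}(x')\parallel\cdots\parallel v_{a_m}(x')\bigr]\le E[g(x')]\parallel v_{a_2}(x_k)\parallel\cdots\parallel v_{a_m}(x_k).$$
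By Equation 2, the right side is $\ell_k(S)$. ■

### Bayesian Scoring

A fixed schedule can beat *MU* when its outcomes are combined by Bayes' rule. We now find by how much.

**Theorem 2:** Let $0<b\le1/2$. If all priors lie in $[b,1-b]$, then $\mathrm{MU}\ge\rho(b)\,\mathrm{FIX}$. For every $b$, no larger constant is valid, even for a single extraction with prior $b$.

**Proof:** The expression defining $\rho$ is a weighted mean of $1$ and $t/(e^t-1)<1$, so $\rho$ is nondecreasing in $b$. By Theorem 1 and symmetry, it suffices to compare the linear and Bayesian gains of one nonempty schedule $S$ on one extraction with prior $b\le1/2$. If some $v_a(b)=0$, both gains equal $g(b)$. Otherwise put
$$s_a=1/v_a(b),\qquad s=\sum_{a\in S}s_a,\qquad t=(1-b)s .$$
By Equation 3, the linear gain is $g(b)\,bt/(1+bt)$.

Suppose a history has joint probability $u$ with "true" and $w$ with "false". It contributes $u\parallel w$ to the Bayesian error. Let $P_y$ and $Q_y$ be the probabilities of outcome $y$ of action $a$ under true and false. Equation 2 and homogeneity give
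$$\sum_y(uP_y)\parallel(wQ_y)=u\parallel w\parallel(u\alpha_a+w\gamma_a).$$
Let $\eta_a=b\alpha_as_a\in[0,1]$, so that $1-\eta_a=(1-b)\gamma_as_a$. For $u,w>0$, convexity of the reciprocal gives
$$\frac1{u\alpha_a+w\gamma_a}=\frac{s_a}{\eta_a\frac ub+(1-\eta_a)\frac w{1-b}}\le\frac{b\eta_as_a}{u}+\frac{(1-b)(1-\eta_a)s_a}{w}.$$
Using $1+r\le e^r$, we obtain
$$\sum_y(uP_y)\parallel(wQ_y)\ \ge\ \bigl(ue^{-b\eta_as_a}\bigr)\parallel\bigl(we^{-(1-b)(1-\eta_a)s_a}\bigr). \tag{4}$$
This holds trivially when $uw=0$.

Apply Equation 4 to each action of $S$ in turn. With $\sigma=\sum\eta_as_a\in[0,s]$, the Bayesian error satisfies
$$\frac1{\text{error}}\le\frac{e^{b\sigma}}b+\frac{e^{(1-b)(s-\sigma)}}{1-b}.$$
The right side is convex in $\sigma$. Since $(e^{rs}-1)/r$ increases with $r$, its maximum is at $\sigma=0$. Hence $g(b)/\text{error}\le1+b(e^t-1)$, and the Bayesian gain is at most
$$g(b)\,\frac{b(e^t-1)}{1+b(e^t-1)}.$$
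The linear gain divided by this bound is the expression minimized in $\rho(b)$.

For sharpness, fix $t>0$ and $\varepsilon\in(0,1)$, and let $C=n$. We use two kinds of discriminator.

- There are $n$ *filters*, with $p=1$ and $q=n/(n+t)$. They have $\alpha=0$ and $\gamma=n/t$.
- There are $n$ *decoys*, with $q=0$ and recalls $p_j$. They have $\gamma=0$ and $\alpha_j=(1-p_j)/p_j$.

Put $u_0=b$ and $u_j=u_{j-1}(1-p_j)$, and choose the $p_j$ successively so that
$$u_{j-1}\alpha_j=(1-\varepsilon)(1-b)\,n/t .$$
The $\alpha_j$ strictly increase. If the first $j-1$ decoys have returned false, the odds are $u_{j-1}:(1-b)$, and decoy $j$ has strictly the smallest $v_a$ among unused actions. So *MU* runs the decoys in order until one returns true, which settles the extraction.

The error of *MU* is therefore $u_n\parallel(1-b)$. Since $1/u_j=1/u_{j-1}+1/(u_{j-1}\alpha_j)$, it satisfies
$$g(b)/\text{error}=1+bt/(1-\varepsilon).$$
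Running the $n$ filters instead gives $g(b)/\text{error}=1+b\bigl((1+t/n)^n-1\bigr)$. Let $n\to\infty$ and $\varepsilon\to0$, and take the minimizing $t$. ■

In the worst case, then, *MU* spends its budget on discriminators with perfect precision when it should accumulate evidence from discriminators with perfect recall. For one extraction with a small prior, an adaptive baseline does asymptotically no more damage.

**Theorem 3:** For a single extraction with prior $b\to0$, the infimum of $\mathrm{MU}/\mathrm{OPT}$ is $(1+o(1))\,b\ln(1/b)$. So is $\rho(b)$.

**Proof:** Theorem 2 shows that the infimum is at most $\rho(b)$. For a lower bound we may again assume that all $s_a$ are finite. Let $s$ be the largest sum of $s_a$ over at most $C$ actions, and let $t=(1-b)s$.

Weaken Equation 4 by replacing both $\eta_a$ and $1-\eta_a$ with 1. Along every branch of a policy the $s_a$ sum to at most $s$. Backward induction therefore bounds its error below by $(be^{-bs})\parallel((1-b)e^{-t})$. Thus
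$$g(b)/\text{error}\le(1-b)e^{bs}+be^t\le1+2b(e^t-1).$$
By Theorem 1, $\mathrm{MU}/\mathrm{OPT}\ge f_{1/2}(t)$, where
$$f_\omega(t)=\frac{bt+\omega t/(e^t-1)}{1+bt}.$$

Let $l=\ln(1/b)$ and $\omega\in\{1/2,1\}$. For $t\le l-1$,
$$f_\omega(t)\ge\omega t/(e^t-1)\ge\omega e\,b(l-1)\ge b(l-1).$$
For $t\ge l-1$, we have $f_\omega(t)\ge bt/(1+bt)\ge(1-o(1))\,bl$. Finally, $f_\omega(l+\ln l)=(1+o(1))\,bl$. So both minima are $(1+o(1))\,bl$. ■

## 4. Optimal Policies As Baselines

With many extractions, an adaptive policy can abandon one extraction and spend the saved queries on another. To control this, we charge each action that the policy executes its marginal utility *at the prior*.

**Definition:** If a policy executes action $a$ with probability $\xi_a$, its *charge* on extraction $k$ is
$$X_k=\sum_{a\text{ on }k}\xi_a\,\mu_a(b_k).$$

We first show that large charges imply a good linear schedule, and then that large gains require large charges.

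**Lemma 1:** For any policy with budget $C$, we have $\mathrm{LIN}\ge\sum_k\bigl(g(b_k)\parallel X_k\bigr)$.

**Proof:** Write $g_k=g(b_k)$. For an action $a$ on $k$, write $\mu_a=\mu_a(b_k)$ and $Z_a=E[\theta_k\mid Y_a]-b_k$. Then
$$E[Z_a^2]=E[Z_a(\theta_k-b_k)]=\mu_a .$$
Since $\theta_k$ is binary, $E[Z_a\mid\theta_k]=\mu_a(\theta_k-b_k)/g_k$. Hence $E[Z_aZ_{a'}]=\mu_a\mu_{a'}/g_k$ for distinct actions on $k$.

Let $\kappa_k=g_k/(g_k+X_k)$. For a schedule with indicator vector $z$, estimate $\theta_k$ by $b_k+\kappa_k\sum_{a\text{ on }k}z_aZ_a$. This estimate is affine in the outcomes, and it reduces the total squared error by
$$H(z)=\sum_k\Bigl[(2\kappa_k-\kappa_k^2)\sum_{a\text{ on }k}z_a\mu_a-\frac{\kappa_k^2}{g_k}\sum_{a\ne a'\text{ on }k}z_az_{a'}\mu_a\mu_{a'}\Bigr],$$
where the last sum is over ordered pairs. At the fractional point $\xi$,
$$H(\xi)\ge\sum_k\bigl[2\kappa_kX_k-\kappa_k^2(X_k+X_k^2/g_k)\bigr]=\sum_k(g_k\parallel X_k).$$

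We have $\sum\xi_a\le C$, and it remains to round $\xi$. The function $H$ is multilinear with nonpositive quadratic coefficients. It is therefore convex along any line that transfers mass between two coordinates. While two coordinates are fractional, such a transfer makes one of them integral without decreasing $H$. If one fractional coordinate remains, $H$ is affine in it, and both roundings respect the integer budget. We reach a schedule $z$ with $H(z)\ge H(\xi)$. ■

### Bounding the Charge

Fix one extraction, with prior $b\le1/2$, gain $G$, and charge $X$. For a continuous function $\Phi$ on $[0,1]$, let $\Delta_a\Phi(x)$ be the expected change in $\Phi$ when action $a$ is executed at belief $x$.

Call $\Phi$ *admissible* if $\Phi(b)=0$ and $\Delta_a\Phi(x)\le\mu_a(b)$ for all $x$ and all rates $p_a\neq q_a$. Summing over the steps of a policy gives
$$X\ge E[\Phi(\text{final belief})]\qquad\text{for admissible }\Phi. \tag{5}$$
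By continuity, it suffices to check admissibility for $x,p_a,q_a\in(0,1)$.

**Lemma 2:** Let $c=2b/e$ and $\lambda=c/(1-c)$. Every policy has $X\ge\lambda G$.

**Proof:** Let $F(x)=(x-b)^2$. By Equation 5, we need an admissible $\Phi\ge\lambda F$. Put
$$\tau(x)=\min\Bigl(\frac xb,\frac{1-x}{1-b}\Bigr).$$
The function $g+v_a$ is nonnegative and concave, so its value at $x$ is at least $\tau(x)$ times its value at $b$. Since $\Delta_aF=\mu_a$, Equation 1 gives
$$\frac{\Delta_aF(x)}{\mu_a(b)}\le\begin{cases}\dfrac{x(1-x)^2}{b(1-b)^2},&x\le b,\\[2ex]\dfrac{x^2(1-x)}{b^2(1-b)}=\tau(x)\dfrac{x^2}{b^2},&x\ge b.\end{cases} \tag{6}$$

If $b\ge1/3$, both bounds are at most $4/(27\,b\,g(b))\le2/(3b)$, while $\lambda\le2b/(e-1)$. The product is at most $4/(3(e-1))<1$, so $\lambda F$ is admissible. From now on assume $b<1/3$.

*Step 1: odds coordinates.* Let $L=x(1-b)/(b(1-x))$ be the ratio of the current odds to the prior odds. To a differentiable function $f(L)$, associate
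$$\hat f(x)=g(b)^2\,\frac{1-x}{1-b}\,f(L).$$
Outcome $y$ multiplies $L$ by $r_y=P_y/Q_y$, and $\sum_yQ_yr_y=1$. Write $D_f(L',L)=f(L')-f(L)-f'(L)(L'-L)$. Bayes' rule gives
$$\Delta_a\hat f(x)=g(b)^2\,\frac{1-x}{1-b}\sum_yQ_y\,D_f(Lr_y,L). \tag{7}$$
For $J(L)=(L-1)^2/(1-b+bL)$ we have $\hat J=F$. Taking $x=b$ in Equation 7 gives
$$\mu_a(b)=g(b)^2\sum_yQ_yJ(r_y). \tag{8}$$

*Step 2: beliefs above the prior.* Define the convex, continuously differentiable function
$$W(L)=\begin{cases}0,&0\le L\le1,\\ \ln^2L,&1\le L\le e,\\ 2L/e-1,&L\ge e.\end{cases}$$
The function $\hat W$ extends continuously to $x=1$. We claim that
$$D_W(Lr,L)\le\min(1,L)\,J(r). \tag{9}$$

First let $r\le1$, so that $(r-1)^2\le J(r)$.

- If $L\le1$, the left side is zero.
- If $1\le L\le e$, let $h=\ln L$. Then $W(Lr)=(h+\ln r)_+^2\le(h+r-1)^2$. Hence $D_W(Lr,L)=W(Lr)-h^2-2h(r-1)\le(r-1)^2$.
- If $L>e$, then $D_W(Lr,L)=D_W(Lr,e)$. This is zero when $Lr\ge e$. Otherwise the previous case bounds it by $(1-Lr/e)^2\le(1-r)^2$.

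Now let $r>1$. If $L\ge1$, we use $W''(s)\le2/s^2$, then $\ln r\ge2(r-1)/(r+1)$, and then $b\le1/2$:
$$D_W(Lr,L)\le2(r-1-\ln r)\le\frac{2(r-1)^2}{r+1}\le J(r).$$
In particular, $W(r)\le J(r)$. If $L<1$, convexity gives $D_W(Lr,L)=W(Lr)\le L\,W(r)\le L\,J(r)$. This proves Equation 9.

Equations 7–9 together give
$$\Delta_a\hat W(x)\le\tau(x)\,\mu_a(b). \tag{10}$$

We also have $W(L)\ge(2/e)(L-2+1/L)$ for $L\ge1$. For $L=e^h\le e$, this follows from
$$2\cosh h-2\le(2\cosh1-2)h^2\le(e/2)h^2 .$$
For $L\ge e$, it follows from $2-1/e\ge e/2$. Since $bJ(L)\le L-2+1/L$, we conclude that
$$\hat W(x)\ge c\,F(x)\qquad\text{for }x\ge b. \tag{11}$$

*Step 3: beliefs below the prior.* Let $F_-(x)=(b-x)_+^2$. This equals $\hat f$ for $f(L)=J(\min(L,1))$.

Because $F-F_-$ is convex, $\Delta_aF_-\le\Delta_aF$ everywhere. For $L\ge1$ we have $D_f(Lr,L)=J(\min(Lr,1))\le J(r)$, since $J$ decreases on $[0,1]$. Equations 7 and 8 then give $\Delta_aF_-(x)\le\tau(x)\mu_a(b)$ for $x\ge b$.

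*Step 4: combining the pieces.* Let $B=2\lambda c$ and
$$\Phi=(1-\lambda)\hat W+(\lambda-B)F_-+BF .$$
Since $c<1/4$, the coefficients are nonnegative, and $B=8b^2/(e^2(1-c))\le2b^2$. The coefficients sum to one.

For $x\le b$ we have $\Phi=\lambda F$. For $x\ge b$, Equation 11 gives $\Phi\ge((1-\lambda)c+2\lambda c)F=\lambda F$.

It remains to check admissibility. For $x\le b$, each of the three functions has expected change at most $\mu_a(b)$. This follows from Equations 6 and 10 and Step 3, because $x(1-x)^2$ increases on $[0,1/3]$. For $x\ge b$,
$$\frac{\Delta_a\Phi(x)}{\mu_a(b)}\le\tau(x)\Bigl(1-B+B\frac{x^2}{b^2}\Bigr)\le\frac{(1-x)+2(1-x)(x+b)(x-b)}{1-b}\le1,$$
where the last step uses $2(1-x)(x+b)\le(1+b)^2/2<1$. ■

**Theorem 4:** If all priors lie in $[b,1-b]$, then $\mathrm{MU}\ge(2b/e)\,\mathrm{OPT}$. More generally, for arbitrary priors and any policy with gains $G_k$,
$$\mathrm{MU}\ge\frac2e\sum_k\min(b_k,1-b_k)\,G_k .$$

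**Proof:** Let $c_k=(2/e)\min(b_k,1-b_k)$ and $\lambda_k=c_k/(1-c_k)$. We have $g(b_k)\ge G_k$, and Lemma 2 gives $X_k\ge\lambda_kG_k$. Hence
$$g(b_k)\parallel X_k\ge(1\parallel\lambda_k)\,G_k=c_kG_k .$$
Now apply Lemma 1 and Theorem 1. ■

For balanced priors, a different admissible function gives more.

**Theorem 5:** If all priors equal $1/2$, then $\mathrm{MU}\ge\mathrm{OPT}/2$.

**Proof:** Write $z=2x-1$. We show that $\Phi=(z^2+z^4)/8$ is admissible.

Suppose outcome $y$ has probability $m_y$ and moves $z$ to $z_y$. Then $P_y=m_y(1+z_y)/(1+z)$ and $Q_y=m_y(1-z_y)/(1-z)$. Equation 8, which holds for every prior, becomes
$$\mu_a(1/2)=\frac14\sum_y\frac{m_y(z_y-z)^2}{(1-z^2)(1-zz_y)}.$$
Subtracting the tangent of $\Phi$ at $z$ gives
$$\Delta_a\Phi=\frac18\sum_ym_y(z_y-z)^2\,(1+3z^2+2zz_y+z_y^2).$$

We compare the two sums term by term. By symmetry, take $z=-t$ with $0\le t<1$, and write $z_y=s\in[-1,1]$. We need
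$$(1+3t^2-2ts+s^2)(1+ts)\le\frac2{1-t^2}.$$
The left side equals
$$2+t^2+3t^3+(1-s)\bigl[(1+s)(2t^2-1-ts)-3t^3\bigr].$$
With $h=1+s$, we have $h(2t^2-1-ts)\le th(2t-h)\le t^3$, so the bracket is nonpositive. Moreover,
$$2-(1-t^2)(2+t^2+3t^3)=t^2\bigl[(t-\tfrac12)^2(3t+4)+t/4\bigr]\ge0 .$$
Thus $\Phi$ is admissible.

For an extraction with gain $G$, let $r=4G=E[z^2]\le1$. Equation 5 and Jensen's inequality give
$$4X\ge\frac{r(1+r)}2\ge\frac r{2-r}.$$
Hence $\frac14\parallel X\ge r/8=G/2$. Lemma 1 and Theorem 1 complete the proof. ■

### Sharpness

We now show that the constant $2/e$ cannot be improved, even under both of the assumptions that make *MU* optimal for a single extraction.

**Theorem 6:** For every $\varepsilon>0$ and all sufficiently small $b$, there is a uniform instance with prior $b$, satisfying **A1** and **A2**, on which $\mathrm{MU}\le(2/e+\varepsilon)\,b\cdot\mathrm{OPT}$.

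**Proof:** Fix $n\ge3$. All $o(1)$ terms refer to $b\to0$ with $n$ fixed. Let $N=n+\lceil b^{-1/2}\rceil$ and $M=C=N^2$.

For $j\ge1$, put $i=\min(j,n)$ and
$$q_j=\frac{2i}{2i+1},\qquad d_j=\frac1{2\sqrt{in}},\qquad p_j=(1+d_j)\,q_j .$$
Then $p_j\le1$, with equality for $j\ge n$, and $\gamma_j=2n$ for every $j$. The instance has discriminators $\delta_1,\dots,\delta_N$ with these rates. It also has a discriminator $\delta_0$ with $p_0=1$ and $q_0=(2n-3)/(2n-2)$, so that $\alpha_0=0$ and $\gamma_0=2n-3$.

For $j,j'\ge1$ and $x\in(0,1)$, we have $v_0(x)<v_j(x)$, and $v_j(x)-v_{j'}(x)=x(\alpha_j-\alpha_{j'})$ has constant sign. So **A2** holds.

*The gain of MU.* On an untouched extraction the best action is $\delta_0$, with
$$\mu_0(b)=(1-o(1))\,\frac{b^2}{2n-3}.$$
After $\delta_0$ the belief is at most $b/q_0$. Since $\mu_j(x)\le x^2/(2n)$, every remaining action on that extraction then has marginal utility at most
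$$\frac{b^2}{2n-3}\cdot\frac{(2n-2)^2}{2n(2n-3)}.$$
The second factor is less than 1 for $n\ge3$. So for small $b$, *MU* runs $\delta_0$ once on every extraction, and $\mathrm{MU}\le Cb^2/(2n-3)$.

*A better policy.* To *screen* an extraction, run $\delta_1,\dots,\delta_N$ in order and stop at the first false outcome. Let $w_j=q_1\cdots q_j$, with $w_0=1$, and let $u=p_1\cdots p_n$.

For $j\le n$ we have $w_{j-1}=(2j+1)w_j-(2j-1)w_{j-1}$. Telescoping gives $\sum_{j<n}w_j=(2n+1)w_n-1$. The geometric tail is $\sum_{j\ge n}w_j=(2n+1)w_n$. So, once $bN\le1$, the expected number of queries in a screening satisfies
$$T\le\sum_{j\ge0}w_j+bN\le(4n+2)\,w_n .$$

Since $w_N=o(b)$, the event that all $N$ outcomes are true shows that the gain of a screening satisfies
$$G^*=E[x^2]-b^2\ge\frac{(bu)^2}{bu+(1-b)w_N}-b^2=(1-o(1))\,bu .$$

Screen fresh extractions as long as at least $N$ queries remain. Each screening uses at least one query, so $M=C$ extractions suffice. By Wald's identity, $\mathrm{OPT}\ge(C-N)\,G^*/T$. Therefore
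$$\frac{\mathrm{MU}}{\mathrm{OPT}}\le(1+o(1))\,b\cdot\frac{4n+2}{2n-3}\cdot\prod_{j=1}^n(1+d_j)^{-1}.$$
As $n\to\infty$, we have $\sum_{j\le n}d_j\to1$ and $\sum_{j\le n}d_j^2\to0$. The product of the last two factors thus tends to $2/e$. Choose $n$ large, and then $b$ small. ■

One might hope to do better by ranking actions by precision, F-measure, or information gain.

**Definition:** A *myopic rule* scores each unused action by a fixed function of $p_a$, $q_a$, and the prior and current belief of its extraction. It executes an action of highest score, breaking ties in favor of the earliest extraction.

**Theorem 7:** Suppose rates may depend on the extraction. For every $\varepsilon>0$, all sufficiently small $b$, and every myopic rule, there is an instance with all priors equal to $b$ on which the rule gains at most $(2/e+\varepsilon)\,b\cdot\mathrm{OPT}$.

**Proof:** Take $n$, $C$, and $\delta_1,\dots,\delta_N$ from the proof of Theorem 6. Let $\delta^*$ be one of these discriminators with the highest score at belief $b$. Use $2C$ extractions. On the first $C$, only $\delta^*$ is informative. On the last $C$, all of $\delta_1,\dots,\delta_N$ are.

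At each of the $C$ steps, one of the first $C$ extractions is still untouched. Hence the rule never visits the last $C$, and it gains at most $Cb^2/(2n)$. Screening the last $C$ extractions gives the same lower bound on OPT as before. ■

## 5. Related Work

The problem, the assumptions **A1** and **A2**, and the two optimality results are due to (Downey et al. 2004), building on (Etzioni 1991). Optimizing the value of information in Naïve Bayes models is computationally hard in general (Krause & Guestrin 2009).

The usual route to a greedy guarantee is adaptive submodularity (Golovin & Krause 2011). It fails here, because $\mu_a$ can grow as a belief moves away from 0. The adaptive submodularity ratio of (Fujii & Sakaue 2019) relaxes that condition, but it is a worst case over histories, whose beliefs can be far more extreme than the prior. The guarantee for greedy information maximization in (Chen et al. 2015) depends on how noisy the tests are. Our bounds depend on the priors alone.

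*MU* is also a knowledge-gradient policy. Finite-budget bounds for such policies are proved under submodularity assumptions in (Wang & Powell 2016), and a failure in budgeted crowd labeling is shown in (Chen, Lin, & Zhou 2015). Myopic and best fixed allocations for a Bernoulli estimation problem are compared in (Hardwick & Stout 1996). The closest guarantees we know for greedy variance reduction are (Bian et al. 2017) and (Mussmann 2026). They treat Gaussian linear models, where posterior variances do not depend on the outcomes and adaptivity has no value. We know of no earlier version of Theorem 1 for outcome-dependent variances, and no earlier determination of the ratios above.

Several of our tools are borrowed. Equation 3 is the linear Bayes formula of credibility theory (Bühlmann 1967), written with the parallel sum of (Anderson & Duffin 1969). Iterating Equation 4 follows the tensorization argument for "less noisy" channels; see (Makur & Polyanskiy 2018) for the $\chi^2$ description of that order. Lemma 1 replaces a policy by its execution probabilities, as is standard in budgeted learning (Guha & Munagala 2007), and applies pipage rounding (Ageev & Sviridenko 2004). Bounding a sequential cost by a function of the posterior is a method from information economics (Bloedel & Zhong 2020). Our filters and screening tests are discrete relatives of the Poisson signals in (Che & Mierendorff 2019; Zhong 2022).

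## 6. Conclusions & Future Work

With unit costs, *MU* always matches the best linearly scored schedule. For priors in $[b,1-b]$, its worst-case ratio to fixed schedules is exactly $\rho(b)$, and its ratio to the optimal policy is at least $2b/e$. The latter bound is asymptotically exact even under **A2**. The two optimality theorems of Downey et al. therefore extend to a constant-factor guarantee precisely when the priors are bounded away from 0 and 1.

We have not determined the exact ratio to the optimal policy at a fixed prior. At $b=1/2$, Theorems 2 and 5 place it between $1/2$ and $0.655$. Theorem 7 leaves open whether another myopic rule does substantially better on uniform instances. Our proofs also rely on unit costs and conditional independence. Relaxing the second assumption would matter for discriminator phrases that overlap.
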